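\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Asymptotically Tight Bounds for Strong Simultaneous\\ Envy-Freeness Across Multiple Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the division of indivisible goods among $n$ agents who evaluate bundles additively in each of $\ell$ dimensions. An allocation is \emph{strong simultaneously envy-free up to $c$ goods (strong sEF$c$)} if the envy of one agent toward another always disappears, in all dimensions at once, after some $c$ or fewer goods are deleted from the envied bundle. Kawase, Roy, and Sanpui introduced this notion and showed that $c=n^2\ell^2$ can be guaranteed. Known results on fair division among groups imply the better bound $O(\ell^{3/2}\sqrt n)$. We prove that the optimal guarantee is $\Theta(\ell\sqrt n)$ for all $n\ge2$ and $\ell\ge2$. The lower bound holds for binary valuations. The upper bound holds even if all agents must agree on the goods deleted from each bundle, and it is attained by a deterministic algorithm that uses polynomially many operations on real numbers.
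\end{abstract}

\section{Introduction}

Envy-freeness is a basic requirement in fair allocation: nobody should prefer another agent's bundle to her own. Since indivisible goods can make this impossible, one usually asks that envy vanish once a few goods are deleted from the envied bundle. When the value of a bundle is a single number, one deletion is enough~\cite{LMMS}.

Often, however, a bundle has several values that cannot be traded against one another. A laboratory that receives a share of a computing cluster needs processors, memory, and storage, and a surplus of one does not make up for a shortage of another. Kawase, Roy, and Sanpui~\cite{KRS} model this by giving each of $n$ agents an additive valuation with $\ell$ dimensions. They distinguish \emph{weak sEF$c$}, in which the $c$ deleted goods may vary with the dimension, from \emph{strong sEF$c$}, in which one set of $c$ goods must serve for all dimensions.

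Their general existence theorem provides a strong sEF$(n^2\ell^2)$ allocation, however many goods there are. Their lower bound, for two agents, is about $\ell/2$. They leave open the problem of narrowing the gap, which leads to the following question:
\begin{quote}
\emph{How many goods must be deleted, as a function of $n$ and $\ell$, to remove envy in all dimensions at once?}
\end{quote}
We answer this question up to an absolute constant factor.

\subsection{Our Results}

Let $c^*(n,\ell)$ be the least $c$ such that every instance with $n$ agents and nonnegative additive valuations in $\ell$ dimensions has a strong sEF$c$ allocation. We prove that
\[
c^*(n,\ell)=\Theta(\ell\sqrt n)\qquad\text{for all } n\ge2 \text{ and } \ell\ge2 .
\]
The restriction $\ell\ge2$ is necessary, since $c^*(n,1)=1$.

We first construct binary instances that require $\Omega(\ell\sqrt n)$ deletions (Theorem~\ref{thm:lower}). We then show that $O(\ell\sqrt n)$ deletions always suffice, and that the allocation can be found deterministically in polynomial time in the real-number model (Theorem~\ref{thm:upper}). Our allocation has a further property: the deleted set depends only on the envied bundle, and not on the envious agent. Table~\ref{tab:bounds} compares these results with earlier ones. For example, when $\ell=n$, earlier work places $c^*$ between $\Omega(n)$ and $O(n^2)$, and the answer is $\Theta(n^{3/2})$.

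\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
 & Lower bound & Upper bound\\
\hline
Kawase, Roy, and Sanpui~\cite{KRS} & $\Omega(\ell)$ for $n=2$ & $n^2\ell^2$\\
Implied by group fair division~\cite{DlT,MS} & $\Omega(\sqrt{n\ell})$ & $O(\ell^{3/2}\sqrt n)$\\
This paper & $\Omega(\ell\sqrt n)$ & $O(\ell\sqrt n)$\\
\hline
\end{tabular}
\caption{Bounds on $c^*(n,\ell)$ for $n,\ell\ge2$.}\label{tab:bounds}
\end{table}

We do not optimize constants. The explicit bounds of~\cite{KRS} remain numerically better for small parameters, as does their bound $2\ell-1$ for two agents.

\subsection{Related Work}

Bu et al.~\cite{Bu} studied allocations that are fair both to the agents and to an allocator, which is the weak notion with two dimensions. In general, weak sEF$c$ is envy-freeness up to $c$ goods for $n$ groups of $\ell$ members each~\cite{KRS}. G\"olz and Yaghoubizade~\cite{GY} showed that $c=1$ can fail for three groups of two. Manurangsi and Suksompong~\cite{MS} used discrepancy theory to prove that $c=O(\sqrt{n\ell})$ suffices. Dupr\'e la Tour~\cite{DlT} proved a matching lower bound for $\ell\ge2$, building on a discrepancy lower bound of Manurangsi and Meka~\cite{MM}.

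Strong sEF$c$ implies weak sEF$c$, and taking the union of the deleted sets turns weak sEF$c$ into strong sEF$(\ell c)$. This gives the second row of Table~\ref{tab:bounds}, which contains the best previous upper bound for general $n$ that we know of. Our results show that the optimal strong and weak guarantees differ by a factor of $\Theta(\sqrt\ell)$. Later papers on the multidimensional model treat efficiency~\cite{KRS2} and subsidies~\cite{RSN}. In one dimension, deleting the same good for all envious agents was considered by Conitzer et al.~\cite{CFSV}.

Our lower bound takes repeated columns of a sign matrix from~\cite{MM} and pairs of complementary valuations from~\cite{DlT}. We replace the Hadamard matrix of~\cite{MM} by a matrix that embeds Euclidean space into $\ell_1$. This forces envy on average over pairs of agents, so the envy created in different dimensions adds up.

Our upper bound follows~\cite{KRS} in pre-assigning goods that pay for later rounding errors. We select them by local search on the Nash product of the dimensions, a method known from the allocation of public goods~\cite{FMS}. The remaining goods are divided by recursive bisection, as in~\cite{DS,MS}. Each bisection combines iterated partial coloring~\cite{Spencer,LM} with the rule of Beck and Fiala~\cite{BF} for dropping constraints, and it discounts goods while they remain fractional. The recent resolution of the Koml\'os conjecture by Guo, Fang, and Lu~\cite{GFL} offers a second way to carry out this part (Remark~\ref{rem:komlos}). Neither of our theorems depends on it.

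\section{Preliminaries}

We use the model of~\cite{KRS}. Write $[t]=\{1,\dots,t\}$ and $a^+=\max\{a,0\}$. An instance consists of agents $N=[n]$ with $n\ge2$, a finite set $M$ of goods, dimensions $L=[\ell]$, and valuations $v_i\colon M\to\Z_+^\ell$ for $i\in N$. The value of $S\subseteq M$ to agent $i$ in dimension $k$ is $v_i(S)_k=\sum_{g\in S}v_i(g)_k$. The instance is \emph{binary} if every $v_i(g)_k$ is $0$ or $1$. An allocation $\bA=(A_1,\dots,A_n)$ is a partition of $M$. Parts of a partition may be empty.

\begin{definition}[strong sEF$c$~\cite{KRS}]
An allocation $\bA$ is \emph{strong sEF$c$} if, for all distinct $i,j\in N$, some $X\subseteq A_j$ with $|X|\le c$ satisfies $v_i(A_i)_k\ge v_i(A_j\setminus X)_k$ for every $k\in L$.
\end{definition}

For a real function $f$ on goods, put $f(S)=\sum_{g\in S}f(g)$. Sums and products of functions are pointwise. Thus $(wf)(S)=\sum_{g\in S}w(g)f(g)$ and $(1-w)(S)=|S|-w(S)$. A family of functions may contain repetitions.

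We use the partial coloring theorem of Lovett and Meka~\cite{LM}, in the deterministic form due to Levy, Ramadas, and Rothvoss.

\begin{theorem}[\cite{LRR}]\label{thm:partial}
There is an absolute constant $K\ge1$ with the following property. Let $F$ be a nonempty finite set, let $a_1,\dots,a_s\in\R^F$, and let $\lambda_1,\dots,\lambda_s\ge0$ satisfy $\sum_{t=1}^s e^{-\lambda_t^2/16}\le |F|/64$. Then one can compute, deterministically in polynomial time, a vector $\xi\in[-1,1]^F$ that has at least $|F|/2$ coordinates in $\{-1,1\}$ and satisfies
\[
|\langle a_t,\xi\rangle|\le K\lambda_t\|a_t\|_2\qquad(t\in[s]).
\]
\end{theorem}

Theorem~1 of~\cite{LRR} is stated with one-sided constraints and the threshold $|F|/32$. The form above follows by applying it, with starting point $0$, to the vectors $\pm a_t/\|a_t\|_2$ for $a_t\ne0$. As in~\cite{LRR}, running times refer to exact computation with real numbers, including elementary functions and eigendecompositions. We do not analyze bit complexity.

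\section{Non-Existence}

In this section, we show that $\Omega(\ell\sqrt n)$ deletions can be necessary. The instance consists of $\lfloor\ell/2\rfloor$ blocks of goods, each with two dimensions of its own. It would not suffice for each block to make some pair of agents envious, because different blocks could affect different pairs. We need each block to create envy $\Omega(\sqrt n)$ for an average pair.

For this we use a sign matrix with the following property. It is a standard form of the embedding of Euclidean space into $\ell_1$ (see~\cite{FLM,Schechtman}), and we include a proof for completeness.

\begin{lemma}\label{lem:matrix}
Let $n\ge2$ and $r=\max\{1,\lfloor n/100\rfloor\}$. There is a matrix $W\in\{-1,1\}^{n\times r}$ such that $\|Wz\|_1\ge \frac n8\|z\|_2$ for all $z\in\R^r$.
\end{lemma}

\begin{proof}
If $n<200$, then $r=1$ and any $W$ works. Otherwise, choose the entries of $W$ independently and uniformly.

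Fix a unit vector $z$. The variables $\eta_i=|(Wz)_i|$ are independent, with $\E\eta_i^2=1$ and $\E\eta_i^4\le3$. H\"older's inequality gives $1\le(\E\eta_i)^{2/3}(\E\eta_i^4)^{1/3}$, so $\E\eta_i\ge1/\sqrt3$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
\[
\Pr\bigl[\|Wz\|_1<n/4\bigr]
\le e^{n/12}\prod_{i=1}^n\E e^{-\eta_i/3}
\le \exp\Bigl(n\Bigl(\frac1{12}-\frac1{3\sqrt3}+\frac1{18}\Bigr)\Bigr)
\le e^{-n/20}.
\]
Next, $\|Wz\|_1=\max_{\sigma\in\{-1,1\}^n}\sigma^\top Wz$. For fixed $\sigma$, the quantity $\sigma^\top Wz$ is a combination of independent signs whose squared coefficients sum to $n$. Hoeffding's inequality and a union bound give $\Pr[\|Wz\|_1>2n]\le2^ne^{-2n}\le e^{-n/20}$.

The unit sphere of $\R^r$ has a $(1/20)$-net with at most $41^r\le e^{0.038n}$ points. Since $2e^{0.038n-n/20}<1$, some $W$ satisfies $n/4\le\|Wz\|_1\le2n$ at every point of the net. Let $\beta$ be the maximum of $\|Wz\|_1$ over the sphere. Approximating by a net point gives $\beta\le2n+\beta/20$, so $\beta\le40n/19$. Hence every unit vector $z$ satisfies $\|Wz\|_1\ge n/4-\beta/20\ge n/8$.
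\end{proof}

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $\ell\ge2$, there is a binary instance with $n$ agents and $\ell$ dimensions that has no strong sEF$c$ allocation for any $c<\ell\sqrt n/4100$.
\end{theorem}

\begin{proof}
Take $r$ and $W$ from Lemma~\ref{lem:matrix}. For every block $t\in[\lfloor\ell/2\rfloor]$ and every kind $s\in[r]$, create $\lfloor n/2\rfloor$ goods. Agent $i$ gives such a good value $1$ in dimension $2t-1$ if $W_{is}=1$, and value $1$ in dimension $2t$ if $W_{is}=-1$. All other values are $0$.

Let $\bA$ be strong sEF$c$. To any agent, each good is worth $1$ in exactly one dimension. So if deleting $X$ removes the envy of $i$ toward $j$, then
\begin{equation}\label{eq:total-envy}
\sum_{k\in L}\bigl(v_i(A_j)_k-v_i(A_i)_k\bigr)^+\le\sum_{k\in L}v_i(X)_k=|X|\le c .
\end{equation}
For $i=j$ the left side is $0$. We will sum the left side over all $(i,j)\in N^2$, one block at a time.

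Fix a block $t$. Let $y_j\in\Z^r$ count the goods of each kind that agent $j$ receives from this block, and let $m_j$ be their total number. Put $\alpha=\lfloor n/2\rfloor/n\in[1/3,1/2]$ and $z_j=y_j-\alpha\mathbf 1$. Then $\sum_jz_j=0$. Since $y_j$ is integral, $\|z_j\|_2\ge\sqrt r/3$. Thus the numbers $D_{ij}=(Wz_j)_i$ satisfy
\begin{equation}\label{eq:D}
\sum_{j\in N}D_{ij}=0\quad(i\in N),
\qquad
\sum_{i,j\in N}|D_{ij}|=\sum_{j\in N}\|Wz_j\|_1\ge\frac{n^2\sqrt r}{24}.
\end{equation}
The first identity gives $n|D_{ii}|\le\sum_j|D_{ij}-D_{ii}|$, and therefore
\begin{equation}\label{eq:center}
\sum_{j\in N}|D_{ij}|\le2\sum_{j\in N}|D_{ij}-D_{ii}| .
\end{equation}

For a pair $(i,j)$, let $a$ and $a'$ be the values of $v_i(A_j)_k-v_i(A_i)_k$ at $k=2t-1$ and $k=2t$, respectively. Then $a+a'=m_j-m_i$ and $a-a'=D_{ij}-D_{ii}$. The contribution of the block to the left side of~\eqref{eq:total-envy} is
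\[
a^++(a')^+\ge\max\{a,a'\}=\tfrac12(m_j-m_i)+\tfrac12|D_{ij}-D_{ii}| .
\]
In the sum over $(i,j)$, the terms $m_j-m_i$ cancel. By~\eqref{eq:D} and~\eqref{eq:center}, the block contributes at least $n^2\sqrt r/96$ to that sum.

Adding the blocks gives $n^2c\ge\lfloor\ell/2\rfloor\, n^2\sqrt r/96$. Since $\lfloor\ell/2\rfloor\ge\ell/3$ and $r\ge n/200$, we conclude that $c\ge\ell\sqrt n/(288\sqrt{200})\ge\ell\sqrt n/4100$.
\end{proof}

\section{Existence and Computability}

In this section, we prove the matching upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every instance with $n$ agents and $\ell$ dimensions has an allocation $\bA$ and sets $X_j\subseteq A_j$ with $|X_j|\le C\ell\sqrt n$ for $j\in N$ that satisfy
\[
v_i(A_i)_k\ge v_i(A_j\setminus X_j)_k\qquad\text{for all } i,j\in N \text{ and } k\in L .
\]
In particular, $\bA$ is strong sEF$c$ for every $c\ge C\ell\sqrt n$. The allocation and the sets $X_j$ can be computed deterministically in polynomial time in the real-number model.
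\end{theorem}

The proof has three steps. Each agent first receives a reserve of $O(\ell\sqrt n)$ goods. We then divide the other goods so that the reserves cover all envy, provided that fractions of goods may be deleted. Finally, we replace the fractional deletions by whole goods.

We begin with the reserves. Suppose that an agent takes her $q$ best goods in each dimension, as in~\cite{KRS}. Then each remaining good is worth at most a $1/q$ fraction of her reserve in each dimension. The next lemma shows that, with three times as many goods, even the \emph{sum} of these $\ell$ fractions can be kept at most $1/q$.

\begin{lemma}\label{lem:reserve}
Let $R$ be a set of goods, let $v\colon R\to\Z_+^\ell$, and let $q$ be a positive integer. Put $L^+=\{k\in L: v(R)_k>0\}$. In time polynomial in $q$ and the input size, one can compute $Z\subseteq R$ such that $|Z|\le3q\ell$, $v(Z)_k>0$ for all $k\in L^+$, and
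\begin{equation}\label{eq:reserve}
\sum_{k\in L^+}\frac{v(g)_k}{v(Z)_k}\le\frac1q\qquad\text{for all } g\in R\setminus Z .
\end{equation}
\end{lemma}

\begin{proof}
If $|R|\le3q\ell$, take $Z=R$. Otherwise, define $\Phi(Z)=\prod_{k\in L^+}v(Z)_k$. Start with a set $Z$ of exactly $3q\ell$ goods that includes a good of positive value for each $k\in L^+$. Then $\Phi(Z)\ge1$.

Suppose that $g$ violates~\eqref{eq:reserve}, and put $Z'=Z\cup\{g\}$. Then
\[
\Phi(Z')=\Phi(Z)\prod_{k\in L^+}\Bigl(1+\frac{v(g)_k}{v(Z)_k}\Bigr)\ge\Bigl(1+\frac1q\Bigr)\Phi(Z).
\]
The quantities $\sum_{k\in L^+}v(g')_k/v(Z')_k$ for $g'\in Z'$ add up to $|L^+|\le\ell$, so one of them is at most $1/(3q)$. For that $g'$,
\[
\Phi(Z'\setminus\{g'\})=\Phi(Z')\prod_{k\in L^+}\Bigl(1-\frac{v(g')_k}{v(Z')_k}\Bigr)
\ge\Bigl(1-\frac1{3q}\Bigr)\Bigl(1+\frac1q\Bigr)\Phi(Z)
\ge\Bigl(1+\frac1{3q}\Bigr)\Phi(Z).
\]
Replace $Z$ by $Z'\setminus\{g'\}$ and repeat. The size of $Z$ is unchanged, and $\Phi(Z)$ stays positive. Since $\Phi(Z)\le\Phi(R)$, there are $O\bigl(q\sum_{k\in L^+}\ln v(R)_k\bigr)$ exchanges. When they stop, \eqref{eq:reserve} holds.
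\end{proof}

Next, we show how to split a set of goods into two parts. Each good has a weight $w(g)\in[0,1]$, which is the fraction of it that has not been deleted. For $d$ functions with values in $[0,1]$, an ordinary split can incur an error of order $\sqrt d$. The next lemma bounds the error in one direction by $O(T)$, at the price of deleting weight $O(d/T)$. At the same time, it balances a second family of functions whose sum is bounded.

\begin{lemma}\label{lem:bisect}
There is an absolute constant $C_1\ge1$ with the following property. Let $S$ be a set of goods, let $w\colon S\to[0,1]$, let $T\ge1$, and let $\theta_1,\theta_2>0$ satisfy $\theta_1+\theta_2=1$. Let $\mathcal F$ be a family of $d\ge1$ functions $S\to[0,1]$. Let $\mathcal H$ be a finite family of nonnegative functions on $S$ with $\sum_{h\in\mathcal H}h(g)\le2$ for every $g\in S$. Then one can compute in polynomial time a partition $(S_1,S_2)$ of $S$ and weights $0\le w'\le w$ such that, for $b=1,2$,
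\begin{enumerate}
\item[\textup{(i)}] $(w-w')(S)\le C_1d/T$;
\item[\textup{(ii)}] $(w'f)(S_b)\le\theta_b\,(wf)(S)+C_1T$ for all $f\in\mathcal F$;
\item[\textup{(iii)}] $|h(S_b)-\theta_b\,h(S)|\le C_1$ for all $h\in\mathcal H$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain a fractional partition $x_1,x_2\colon S\to[0,1]$ with $x_1+x_2=1$, together with weights $u\colon S\to[0,1]$. Initially $x_b\equiv\theta_b$ and $u=w$. While $F=\{g\in S:0<x_1(g)<1\}$ is nonempty, we perform the following round.

\medskip\noindent\textbf{One round.}
Put $\rho=|F|/(128d)$. If $\rho\ge1$, set $\lambda=p=0$. Otherwise, set
\[
\lambda=4\sqrt{\ln(1/\rho)},\qquad p=\min\Bigl\{1,\frac1{T\sqrt\rho}\Bigr\}.
\]
Define the discounted weights $u'$ by $u'=(1-p)u$ on $F$ and $u'=u$ elsewhere. Let $\delta=\min\{x_1,x_2\}$. Call $h\in\mathcal H$ \emph{active} if $h(F)>256$. Since $\sum_hh(F)\le2|F|$, at most $|F|/128$ functions are active.

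Apply Theorem~\ref{thm:partial} in $\R^F$ to the vectors $\delta u'f$ for $f\in\mathcal F$, each with parameter $\lambda$, and to the vectors $\delta h$ for active $h$, each with parameter $0$. Its hypothesis holds because $de^{-\lambda^2/16}=d\min\{1,\rho\}\le|F|/128$. We obtain $\xi\in[-1,1]^F$ with
\begin{equation}\label{eq:step}
|(\xi\delta u'f)(F)|\le K\lambda\Bigl(\sum_{g\in F}(\delta u'f)(g)^2\Bigr)^{1/2}\quad(f\in\mathcal F),
\qquad
(\xi\delta h)(F)=0\quad(h\text{ active}).
\end{equation}
These conditions also hold for $-\xi$. Whenever $|\xi(g)|=1$, at least one of the two numbers $x_1(g)\pm\delta(g)\xi(g)$ lies in $\{0,1\}$. After replacing $\xi$ by $-\xi$ if necessary, $x_1+\delta\xi$ is therefore integral on at least a quarter of $F$. End the round by replacing $(x_1,x_2)$ with $(x_1+\delta\xi,\,x_2-\delta\xi)$ on $F$, and $u$ with $u'$. By the choice of $\delta$, the new pair is a fractional partition.

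\medskip
Each round multiplies $|F|$ by at most $3/4$, so the process stops after $O(\log(|S|+1))$ rounds. It outputs $S_b=\{g:x_b(g)=1\}$ and $w'=u$. The same geometric decrease gives
\begin{equation}\label{eq:geometric}
\sum_{\text{rounds with }\rho<1}\rho^{1/4}\le\frac1{1-(3/4)^{1/4}}<15 .
\end{equation}

\medskip\noindent\textbf{Property (i).}
A round with $\rho\ge1$ leaves $u$ unchanged. Any other round decreases $u(S)$ by at most $p|F|\le128d\sqrt\rho/T\le128d\rho^{1/4}/T$. By~\eqref{eq:geometric}, the total decrease is at most $1920d/T$.

\medskip\noindent\textbf{Property (ii).}
Fix $f$ and $b$, and consider $\Psi=(x_buf)(S)$. It starts at $\theta_b(wf)(S)$ and ends at $(w'f)(S_b)$. At the start of a round, let $\mu=(x_buf)(F)$. Passing from $u$ to $u'$ decreases $\Psi$ by $p\mu$. Updating $x_b$ then changes it by $\pm(\xi\delta u'f)(F)$. Since $(\delta uf)^2\le\delta uf\le x_buf$ pointwise, \eqref{eq:step} shows that the round increases $\Psi$ by at most
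\[
K\lambda(1-p)\sqrt\mu-p\mu .
\]
This is nonpositive if $\rho\ge1$ or $p=1$. In the remaining case, $p=1/(T\sqrt\rho)$, and the increase is at most
\[
K\lambda\sqrt\mu-p\mu\le\frac{K^2\lambda^2}{4p}=4K^2T\sqrt\rho\,\ln(1/\rho)\le16K^2T\rho^{1/4},
\]
where we used $\ln(1/\rho)\le4\rho^{-1/4}$. By~\eqref{eq:geometric}, the total increase is at most $240K^2T$.

\medskip\noindent\textbf{Property (iii).}
By~\eqref{eq:step}, $(x_bh)(S)$ remains equal to $\theta_bh(S)$ as long as $h$ is active. Consider the first round, if any, in which $h$ is not active. From then on, $x_b$ changes only on the set $F$ of that round, and its net change at each good is at most $1$ in absolute value. Hence $|h(S_b)-\theta_bh(S)|\le h(F)\le256$.

\medskip
All three properties hold with $C_1=1920K^2$.
\end{proof}

We now apply this lemma recursively. Property~(ii) limits what an agent sees in every bundle. Property~(iii) protects her own bundle, and it also spreads the deleted weight evenly among the bundles.

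\begin{lemma}\label{lem:divide}
Let $R$ be a set of goods. For $i\in N$ and $k\in L$, let $f_{ik}$ be nonnegative functions on $R$ such that $\sum_{k\in L}f_{ik}(g)\le1$ for all $i\in N$ and $g\in R$. Then one can compute in polynomial time a partition $(B_1,\dots,B_n)$ of $R$ and a function $z\colon R\to[0,1]$ such that, for all $i,j\in N$ and $k\in L$,
\begin{align}
z(B_j)&\le6C_1\ell\sqrt n,\label{eq:mass}\\
\bigl((1-z)f_{ik}\bigr)(B_j)&\le f_{ik}(R)/n+3C_1\sqrt n,\label{eq:other}\\
f_{ik}(B_i)&\ge f_{ik}(R)/n-6C_1\sqrt n.\label{eq:own}
\end{align}
\end{lemma}

\begin{proof}
Form a binary tree with root $N$ by splitting each set $I$ of at least two agents into sets of sizes $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$. Its depth is $\lceil\log_2n\rceil\le2\sqrt n$. A child $J$ of $I$ has $1/3\le|J|/|I|\le2/3$. Consequently, the nodes $J$ on any path from the root to a leaf satisfy
\begin{equation}\label{eq:path}
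\sum_J\frac1{|J|}\le\sum_{t\ge0}(2/3)^t=3 .
\end{equation}

Each node $I$ receives a set $S_I$ of goods and weights $w_I\colon S_I\to[0,1]$, starting with $S_N=R$ and $w_N\equiv1$. At an internal node $I$, apply Lemma~\ref{lem:bisect} to $S_I$ and $w_I$. Use $T=\sqrt n$, the proportions $|J|/|I|$ of the two children $J$, and the families
\[
\mathcal F=(f_{ik})_{i\in N,\,k\in L},
\qquad
\mathcal H=\bigl(f_{ik}/|I|\bigr)_{i\in I,\,k\in L}\ \text{ together with }\ 1-w_I .
\]
Here $d=n\ell$, and the functions in $\mathcal H$ sum to at most $2$ at each good. Each child $J$ receives its part $S_J$ and the restriction $w_J$ of the new weights.

By properties~(i) and~(iii),
\[
(1-w_J)(S_J)\le(1-w_I)(S_J)+C_1\ell\sqrt n\le\frac{|J|}{|I|}(1-w_I)(S_I)+2C_1\ell\sqrt n .
\]
We divide this inequality by $|J|$, and do the same with property~(ii). We also apply property~(iii) to $f_{ik}/|I|$ and multiply by $|I|/|J|\le3$. For every $k\in L$, this gives
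\begin{align*}
\frac{(1-w_J)(S_J)}{|J|}&\le\frac{(1-w_I)(S_I)}{|I|}+\frac{2C_1\ell\sqrt n}{|J|},\\
\frac{(w_Jf_{ik})(S_J)}{|J|}&\le\frac{(w_If_{ik})(S_I)}{|I|}+\frac{C_1\sqrt n}{|J|}&&(i\in N),\\
\frac{f_{ik}(S_J)}{|J|}&\ge\frac{f_{ik}(S_I)}{|I|}-3C_1&&(i\in J).
\end{align*}
Set $B_j=S_{\{j\}}$, and let $z=1-w_{\{j\}}$ on $B_j$. Summing the first two inequalities along the path to $\{j\}$ and using~\eqref{eq:path} gives~\eqref{eq:mass} and~\eqref{eq:other}. Summing the third along the path to $\{i\}$, which has at most $2\sqrt n$ edges, gives~\eqref{eq:own}. The procedure calls Lemma~\ref{lem:bisect} exactly $n-1$ times.
\end{proof}

It remains to replace the fractional deletion $z$ in each bundle by one set that serves all agents. We use randomized rounding with conditional expectations~\cite{Raghavan}, and repair the violated constraints with a linear program.

\begin{lemma}\label{lem:delete}
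Let $B$ be a set of goods, let $z\colon B\to[0,1]$, and let $\mathcal F$ be a family of $n\ell$ functions $B\to[0,1]$. One can compute in polynomial time a set $Y\subseteq B$ with $|Y|\le3z(B)+\ell$ such that $f(Y)\ge(zf)(B)-\ln n$ for all $f\in\mathcal F$.
\end{lemma}

\begin{proof}
Put each $g\in B$ into a set $Y'$ independently with probability $\min\{1,2z(g)\}$. For $f\in\mathcal F$, the expectation of $\exp((zf)(B)-f(Y'))$ is a product with one factor for each good. If $z(g)\ge1/2$, the factor is $e^{(z(g)-1)f(g)}\le1$. Otherwise, since $1-e^{-y}\ge y/2$ on $[0,1]$, the factor is
\[
e^{z(g)f(g)}\bigl(1-2z(g)(1-e^{-f(g)})\bigr)\le e^{z(g)f(g)}\bigl(1-z(g)f(g)\bigr)\le1 .
\]
Hence
\[
\Lambda=|Y'|+\frac1n\sum_{f\in\mathcal F}\exp\bigl((zf)(B)-f(Y')\bigr)
\]
has expectation at most $2z(B)+\ell$. Its conditional expectations can be computed from the same product formula. By deciding the goods one at a time, we therefore find a set $Y'$ with $\Lambda\le2z(B)+\ell$ deterministically.

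Call $f$ \emph{deficient} if $f(Y')<(zf)(B)-\ln n$, and let $t$ be the number of deficient functions. Each of them contributes more than $1$ to $\Lambda$, so $|Y'|+t\le2z(B)+\ell$. Compute an optimal vertex $y$ of the linear program
\[
\min\bigl\{y(B):\ y\in[0,1]^B,\ (yf)(B)\ge(zf)(B)\text{ for all deficient } f\bigr\}.
\]
In fact, any vertex with $y(B)\le z(B)$ will do. Such a vertex is reached from the feasible point $z$ by at most $|B|$ moves, each of which keeps the tight constraints tight, makes a new independent constraint tight, and does not increase the objective. This needs only linear algebra.

At most $z(B)$ coordinates of $y$ equal $1$. Since $y$ is a vertex and only $t$ constraints are not box constraints, at most $t$ coordinates are fractional. So the support $Y''$ of $y$ has at most $z(B)+t$ goods, and $f(Y'')\ge(yf)(B)\ge(zf)(B)$ for every deficient $f$. The set $Y=Y'\cup Y''$ has the required properties.
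\end{proof}

We can now combine the three steps.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q=\lceil(9C_1+1)\sqrt n\,\rceil$. The algorithm is as follows.
\begin{enumerate}
\item For $i=1,\dots,n$ in turn, apply Lemma~\ref{lem:reserve} to $v_i$ and the goods not yet reserved, obtaining a reserve $Z_i$. Let $R=M\setminus\bigcup_{i\in N}Z_i$.
\item For $g\in R$, put $f_{ik}(g)=q\,v_i(g)_k/v_i(Z_i)_k$ if $v_i(Z_i)_k>0$, and $f_{ik}(g)=0$ otherwise. Apply Lemma~\ref{lem:divide} to obtain $(B_1,\dots,B_n)$ and $z$.
\item For each $j\in N$, apply Lemma~\ref{lem:delete} to $B_j$, $z$, and all the functions $f_{ik}$, obtaining $Y_j\subseteq B_j$.
\item Output $A_j=Z_j\cup B_j$ and $X_j=Z_j\cup Y_j$ for $j\in N$.
\end{enumerate}

Every good of $R$ was available when $Z_i$ was chosen. Thus~\eqref{eq:reserve} gives $\sum_kf_{ik}(g)\le1$, which justifies Steps~2 and~3. For the same reason, $v_i(Z_i)_k=0$ implies $v_i(R)_k=0$. In all cases, therefore,
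\begin{equation}\label{eq:scale}
v_i(S)_k=\frac{v_i(Z_i)_k}{q}\,f_{ik}(S)\qquad\text{for every } S\subseteq R .
\end{equation}

Fix $i,j\in N$ and $k\in L$. By Lemma~\ref{lem:delete}, \eqref{eq:other}, \eqref{eq:own}, and $\ln n\le\sqrt n$,
\[
f_{ik}(B_j\setminus Y_j)
\le\bigl((1-z)f_{ik}\bigr)(B_j)+\ln n
\le f_{ik}(B_i)+(9C_1+1)\sqrt n
\le f_{ik}(B_i)+q .
\]
Multiplying by $v_i(Z_i)_k/q$ and using~\eqref{eq:scale}, we obtain
\[
v_i(A_j\setminus X_j)_k=v_i(B_j\setminus Y_j)_k\le v_i(B_i)_k+v_i(Z_i)_k=v_i(A_i)_k .
\]
By~\eqref{eq:mass} and $q\le(9C_1+2)\sqrt n$, the number of deleted goods is
\[
|X_j|\le3q\ell+18C_1\ell\sqrt n+\ell\le(45C_1+7)\,\ell\sqrt n .
\]
Finally, $q=O(\sqrt n)$, so every step is deterministic and runs in polynomial time.
\end{proof}

\begin{remark}\label{rem:komlos}
A recent preprint of Guo, Fang, and Lu~\cite{GFL} proves that any finite family of vectors of Euclidean norm at most $1$ has a signed sum of maximum norm less than $\kappa=3\sqrt{2\pi}$. Combined with Lemma~\ref{lem:reserve}, it gives a second proof of existence with an explicit constant.

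Indeed, the vectors $(f_{ik}(g))_{i,k}$ in Step~2 have Euclidean norm at most $\sqrt n$, for any choice of $q$. Lov\'asz, Spencer, and Vesztergombi~\cite{LSV} showed that if every subfamily of a family of vectors has a signed sum of maximum norm at most $\Delta$, then every combination with coefficients in $[0,1]$ is within $\Delta$ of a subset sum in that norm. So each bisection in Lemma~\ref{lem:divide} can be made with error at most $\kappa\sqrt n$ in every $f_{ik}$, without discounting. By~\eqref{eq:path}, this gives $|f_{ik}(B_j)-f_{ik}(R)/n|\le3\kappa\sqrt n$. Taking $q=\lceil6\kappa\sqrt n\,\rceil\le46\sqrt n$ and $X_j=Z_j$ yields $c^*(n,\ell)\le138\,\ell\sqrt n$.
\end{remark}

\section{Conclusion}

We showed that, for $n\ge2$ agents with nonnegative additive valuations in $\ell\ge2$ dimensions, the best possible guarantee for strong sEF$c$ is $c=\Theta(\ell\sqrt n)$. The order is the same for binary valuations, and it is unchanged if all agents must delete the same goods from each bundle.

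Our constants are far apart, and it would be interesting to determine $c^*(n,\ell)$ exactly for small $n$. Our lower bound also uses agents with different valuations, so it says nothing about many identical agents. Finally, both the choice of reserves and the discounting argument rely on nonnegative values. The case in which an item is desirable in some dimensions and undesirable in others is left for future work.

\begin{thebibliography}{99}

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem{Bu} X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao. Fair division with allocator's preference. In \emph{WINE 2023}, pages 77--94. Springer, 2024.

\bibitem{CFSV} V.~Conitzer, R.~Freeman, N.~Shah, and J.~Wortman Vaughan. Group fairness for the allocation of indivisible goods. In \emph{AAAI}, 2019.

\bibitem{DS} B.~Doerr and A.~Srivastav. Multicolour discrepancies. \emph{Combinatorics, Probability and Computing}, 12(4):365--399, 2003.

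\bibitem{DlT} M.~Dupr\'e la Tour. Bad news for couples: Bounds for fair division of indivisible items among groups. arXiv:2601.01012.

\bibitem{FMS} B.~Fain, K.~Munagala, and N.~Shah. Fair allocation of indivisible public goods. In \emph{EC}, 2018. arXiv:1805.03164.

\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Mathematica}, 139:53--94, 1977.

\bibitem{GY} P.~G\"olz and H.~Yaghoubizade. Fair division among couples and small groups. In \emph{AAAI}, 2026. arXiv:2508.13432.

\bibitem{GFL} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189.

\bibitem{KRS} Y.~Kawase, B.~Roy, and M.~A. Sanpui. Simultaneously fair allocation of indivisible items across multiple dimensions. arXiv:2506.21727.

\bibitem{KRS2} Y.~Kawase, B.~Roy, and M.~A. Sanpui. Simultaneously efficient allocation of indivisible items across multiple dimensions. arXiv:2606.21346.

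\bibitem{LRR} A.~Levy, H.~Ramadas, and T.~Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In \emph{IPCO}, 2017. arXiv:1611.08752.

\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, pages 125--131, 2004.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2):151--160, 1986.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. In \emph{FOCS}, pages 61--67, 2012.

\bibitem{MM} P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. arXiv:2504.18489.

\bibitem{MS} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930:179--195, 2022.

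\bibitem{Raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 37(2):130--143, 1988.

\bibitem{RSN} K.~Ranjan, M.~A. Sanpui, and P.~Nimbhorkar. Subsidized fair division with market values. arXiv:2612.47109.

\bibitem{Schechtman} G.~Schechtman. Random embeddings of Euclidean spaces in sequence spaces. \emph{Israel Journal of Mathematics}, 40:187--192, 1981.

\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289(2):679--706, 1985.

\end{thebibliography}

\end{document}
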